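# Conditioning Multiplies the Quadratic Barrier: Tight Lower Bounds for Lasso with Latents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelner, Koehler, Meka and Rohatgi showed that a rescaled Lasso solves $k$-sparse linear regression with $O((\alpha k^2+h)\log n)$ samples whenever some unknown diagonal scaling makes the covariance $\alpha$-conditioned up to a rank-$h$ term. Their lower bound explains the factor $k^2$ when $\alpha=1$. It leaves room for a much better bound, such as $\alpha k+k^2$.

We give low-degree evidence that conditioning and the quadratic barrier multiply. Under their definition of rescalability, the exponent of $\alpha$ in $\alpha k^2$ cannot be lowered, even for covariances with a single outlier eigenvalue. For a larger class, on which their algorithm works unchanged, the whole bound $\alpha k^2+h$ is optimal up to factors $k^{\epsilon}$, for all polynomially bounded $\alpha$ and $h\ge k$. The same instances show that the Lasso's linear dependence on the ratio of largest variance to smallest eigenvalue is optimal at every polynomial scale above $k$.

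The instances come from layered networks with random phases, in which a hidden sparse input nearly cancels at every layer. The low-degree bounds and the reductions are unconditional. The step to all polynomial-time algorithms assumes the low-degree conjecture for these networks.

## 1 Introduction

Correlated covariates do not change the number of samples that sparse linear regression needs in principle, but they affect every known efficient estimator. This paper asks how much of that effect is unavoidable. We work with Gaussian random design.

**Definition 1.1.** A sample from $\mathsf{SLR}_{\Sigma,\sigma}(w^\star)$ is a pair $(X,y)$ with $X\sim N(0,\Sigma)$ in $\mathbb R^n$ and $y\sim N(\langle X,w^\star\rangle,\sigma^2)$. An algorithm *learns* a class of covariances from $m$ samples if, for every $\Sigma$ in the class, every $k$-sparse $w^\star$ and every $\sigma>0$, it outputs $\hat w$ with
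$$\|\hat w-w^\star\|_\Sigma^2:=(\hat w-w^\star)^\top\Sigma(\hat w-w^\star)\le\sigma^2/10$$
with probability $1-o(1)$. It is told $k$, $\sigma$ and the class, but not $\Sigma$. The output need not be sparse.

Best Subset Selection learns all covariances from $O(k\log n)$ samples, in time $n^{O(k)}$. The Lasso needs $O(\kappa k\log n)$ samples, where $\kappa=\max_i\Sigma_{ii}/\lambda_{\min}(\Sigma)$ [Wai19, Chapter 7]. Kelner, Koehler, Meka and Rohatgi [KKMR24] showed that latent variables and outlier eigenvalues, which can make $\kappa$ arbitrarily large, can be handled by learning a scaling of the covariates.

### 1.1 Upper bounds

**Definition 1.2.** A covariance $\Sigma$ is *$(\alpha,h)$-variance-rescalable* if there are a diagonal $\Lambda\succ0$ and matrices $K,L\succeq0$, with $\max_iK_{ii}\le\alpha$ and $\operatorname{rank}L\le h$, such that
$$I\preceq\Lambda^{-1/2}\Sigma\Lambda^{-1/2}\preceq K+L .$$
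It is *$(\alpha,h)$-rescalable* if one can take $K=\alpha I$.

The second notion is that of [KKMR24]. The first is what their analysis actually uses.

**Theorem 1.3** ([KKMR24, Theorem 1.4], slightly extended). *The algorithm* `RescaledLasso` *learns the $(\alpha,h)$-variance-rescalable covariances from $O((\alpha k^2+h)\log n)$ samples, in time $\operatorname{poly}(n,\log\max_i\Sigma_{ii}/\Lambda_{ii})$.*

If $\Lambda$ were known, $O((\alpha k+h)\log n)$ samples would suffice for rescalable covariances. The lower bound of [KKMR24] shows that about $k^2$ samples are needed when $(\alpha,h)=(1,k)$. One could therefore hope to pay for the unknown scaling just once, additively.

### 1.2 Lower bounds

Our first result is that Theorem 1.3 is optimal. It relies on Conjecture 5.2, the low-degree conjecture for an explicit testing problem.

**Theorem 1.4.** *Assume Conjecture 5.2 and fix $a,\epsilon>0$. No polynomial-time algorithm learns any of the following classes from the stated number of samples.*

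1. *The $(\alpha,k)$-variance-rescalable covariances with $\alpha=k^a$, from $\alpha k^{2-\epsilon}\log n$ samples.*
2. *The covariances with $\max_i\Sigma_{ii}\le\kappa\lambda_{\min}(\Sigma)$, where $\kappa=k^{1+a}$, from $\kappa k^{1-\epsilon}\log n$ samples.*
3. *The latent variable covariances $\Lambda+L$, with $\Lambda\succ0$ diagonal, $L\succeq0$ and $\operatorname{rank}L\le h=\lfloor k^a\rfloor$, from $h/2$ samples.*

The exponent $a$ is arbitrary. Parts 1 and 3 match the two terms of Theorem 1.3, and part 2 matches the Lasso. As in [KKMR24], the hard instances have $k=\operatorname{polylog}(n)$. The ratios $\Sigma_{ii}/\Lambda_{ii}$ are at most polynomial in $n$, so the algorithm of Theorem 1.3 runs in polynomial time on them.

The instances in part 1 have many large eigenvalues. A second construction controls the whole spectrum $\lambda_1\le\dots\le\lambda_n$.

**Theorem 1.5.** *Assume Conjecture 5.2, fix $a,\epsilon>0$, and let $\alpha=k^a$. No polynomial-time algorithm learns the $(\alpha,k)$-rescalable covariances from $\alpha^{1/(1+a)}k^{2-\epsilon}\log n$ samples. This holds even for those with $\lambda_n/\lambda_2\le\alpha$.*

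Taking $a$ small shows that the term $\alpha k^2$ in [KKMR24, Theorem 1.4] cannot be replaced by $\alpha^{1-c}k^2+\alpha^Ck^{2-c}$, for any constants $c,C>0$. In particular, the additive bound $\alpha k+k^2$ is impossible. For this spectral class and fixed $a$, we do not close the gap between $\alpha^{1/(1+a)}$ and $\alpha$.

Both theorems rest on two unconditional facts. A learner would distinguish two explicit distributions on samples (Lemmas 5.4 and 5.5). No polynomial of degree $\log^{1+\Omega(1)}n$ in the samples separates these distributions, even weakly (Theorem 5.6).

### 1.3 Outline

Section 2 explains the construction and Section 3 discusses earlier work. Section 4 proves Theorem 1.3, and Section 5 proves the lower bounds. Two probabilistic lemmas are deferred to Appendix A.

## 2 Proof Overview

**Spreading a sparse spike.** Let $X=M^\top g$, where $Mv=(Bv,\sqrt\nu\,v)$ and $B$ has columns of norm $O(1)$. If $g$ is standard Gaussian, every covariate has conditional variance at least $\nu$ given the others. If instead $g$ has almost no variance along $u=Mw/\|Mw\|$, for a sparse $w$, then one covariate is a sparse function of the rest. The two cases differ by a negative spike in direction $u$, and the rescalability parameter is $\alpha\approx1/\nu$.

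For $B=0$ this is the instance of [KKMR24]. Guessing one coordinate of $w$ reveals a $1/k$ fraction of the energy of $u$, which leads to the threshold $k^2$. To reach $\alpha k^2$, a guess must reveal only a $1/(\sqrt\alpha\,k)$ fraction. The columns of $B$ on the support of $w$ must therefore nearly cancel, and what remains must be hard to predict from a few of them.

**Planted cancellation.** We take $B$ to be a product of $r$ sparse layers, each increasing the number of active coordinates by a factor $d$. Every gate $b$ holds a hidden unit complex number $c_b$. The phases on its incoming wires are chosen so that its constantly many inputs sum to about $\sqrt\eta\,c_b$.

A single input has squared correlation only $O(\eta)$ with $c_b$. Two inputs are strongly dependent, but their relative phase is masked by the hidden values of their parents. A guessed coordinate thus reveals an $\eta^r/k$ fraction of $u$. Statistics that pass down and back up the layers are controlled when $d\eta^2<1$. At this balance point we can take $\alpha\approx d^r$, and the threshold is $d^rk^2$.

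**Hiding the circuit.** It remains to hide the active circuit inside a larger network. In the *deep model*, each gate is labelled by some bits of a secret string. A test that touches many unrelated gates must guess many bits. This works at any constant depth and gives Theorem 1.4. In the *shallow model* there is one layer, and the decoys are wired at random. This keeps $\|B\|$ small and gives Theorem 1.5.

## 3 Related work

### 3.1 Algorithms

Efficient estimators beyond the Lasso are known for graphical models of small treewidth [KKMR21], for few outlier eigenvalues [KKMR23, KKMR24], and for latent variable models [KKMR24]. Chandrasekaran, Meka and Stavropoulos [CMS25] handle arbitrary covariances when the support is uniformly random. In our instances the support is correlated with the covariance, as their result requires.

### 3.2 Lower bounds

The closest results are the $k^2$ lower bounds of [KKMR24] and of Buhai, Ding and Tiegel [BDT24]. We borrow their reduction, which regresses each covariate on the others. The published lower bounds that we know for general improper learners with Gaussian design stop at $k^2$; see the discussion in [CMS25].

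Larger gaps are known for preconditioned Lasso programs [KKMR21] and for estimators with sparse output [ZWJ14, GVV24]. Lin, Mirrokni and Woodruff [LMW26] show, under a small-set expansion hypothesis, that the *output sparsity* in least squares must grow almost linearly with the restricted condition number. That result does not bound the sample size of improper learners.

**Techniques.** The Hermite calculation for spiked Wishart models is from [BKW20]. The shallow model resembles the planted non-expanding sets of [ABW10]. Its parameters follow the log-density heuristic [BCC+10], and we exclude rare dense subgraphs as in [DMW23]. Labelling a group by the random bits its members share is the idea behind key distribution patterns [MP88].

The low-degree conjecture [Hop18, KWB19] is a heuristic, and some general formulations have counterexamples [HW21, BHJK25]. We do not derive our instance of it from planted clique or from the conjecture in [KKMR24].

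## 4 The rescaled Lasso under a variance bound

**Proof of Theorem 1.3.** The analysis in [KKMR24, Section 4] uses the upper bound in Definition 1.2 only through its Lemma 4.4. That lemma says that for $G\sim N(0,\Sigma)$, with probability $1-p$, every $v$ satisfies
$$\langle v,G\rangle\le\|\Lambda^{1/2}v\|_1\sqrt{2\alpha\log(16n/p)}+\|v\|_\Sigma\sqrt{Ch\log(16/p)} .$$
We prove this for variance-rescalable $\Sigma$. After rescaling, assume $\Lambda=I$.

Since $\Sigma\preceq K+L$, we can write $\Sigma^{1/2}=K^{1/2}T_1+L^{1/2}T_2$ with $\|T_1\|\le1$. Let $\Pi$ project onto the row space of $L^{1/2}T_2$, which has dimension at most $h$. The rows of $\Sigma^{1/2}(I-\Pi)=K^{1/2}T_1(I-\Pi)$ have squared norm at most $\alpha$. Writing $G=\Sigma^{1/2}g$ with $g$ standard Gaussian,
$$\langle v,G\rangle\le\|v\|_1\|\Sigma^{1/2}(I-\Pi)g\|_\infty+\|v\|_\Sigma\|\Pi g\|_2 .$$
Gaussian and $\chi^2$ tail bounds finish the proof. ∎

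## 5 Hardness evidence via planted cancellation

### 5.1 Preliminaries

Fix $a>0$ and put $\theta=a/(1+a)$. Fix an even integer $s$ with $\theta(s/4-1)\ge2a+6$. The two models use the following depth $r$ and branching $d$:

- **Deep model:** $r=\lceil2a\rceil$ and $d=\lfloor k^{a/r}\rfloor\le\sqrt k$.
- **Shallow model:** $r=1$ and $d=\lfloor k^\theta\rfloor$.

Fix $0<\delta\le1/(2r)$ and set
$$\eta=k^{-\delta}d^{-1/2},\qquad\nu=\eta^rd^{-r/2}=k^{-r\delta}d^{-r},\qquad\zeta=k^{-a-3},\qquad m=\lfloor k^{2-2\delta}d^r\rfloor .$$
In both models $d^r\le k^a$, so
$$m\zeta^2k/\nu\le k^{-2}.\tag{1}$$
Throughout, $k\to\infty$. The constants $C$, and those hidden in $O(\cdot)$, depend only on $a$ and $\delta$. We write $\mathbb T$ for the unit circle in $\mathbb C$.

**The circuit.** Level $\ell\in\{0,\dots,r\}$ has $kd^\ell$ *gates*. The gates at level $0$ are *inputs* and those at level $r$ are *outputs*. Each gate at level $\ell\ge1$ has $s$ slots. Each slot receives a *wire* from an independent uniformly random gate at level $\ell-1$.

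By the Chernoff bound, with probability $1-o(1)$ every gate has at most $2sd$ outgoing wires. Call this event $\mathcal G$. Let $Q_b\subseteq[k]$ be the set of inputs from which gate $b$ descends, with $Q_i=\{i\}$ for an input. Then $|Q_b|\le R:=s^r$. Once drawn, the circuit is fixed and public.

**The deep network.** Let $q=\lfloor k^{\delta/(4sR)}\rfloor$, $D=q^R$, $\mu=\lceil\log^2k\rceil$ and $P=D\mu$. Fix sets $A_1,\dots,A_k\subseteq[P]$ as in Lemma A.2, and put $A_b=\bigcap_{i\in Q_b}A_i$.

The *nodes* are the pairs $(b,x)$ with $x\in\{0,1\}^{A_b}$. For each wire $b'\to b$ and each $x\in\{0,1\}^{A_{b'}}$, there is an *edge* $(b',x)\to(b,x|_{A_b})$. Its *edge variable* is a phase in $\mathbb T$.

A uniform string $z\in\{0,1\}^P$ selects the *hidden copy* of the circuit. This consists of the nodes $(b,z|_{A_b})$ and their outgoing edges.

**The shallow network.** Let $N=\lceil k^{1+a+2\delta}\rceil$. The nodes are the pairs $(i,x)$ with $i$ an input and $x\in[N]$, and the pairs $(b,\xi)$ with $b$ an output and $\xi\in\mathbb Z_k$.

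For each wire $i\to b$ and each $x\in[N]$, there is an edge leaving $(i,x)$. Its edge variable lies in $\mathbb Z_k\times\mathbb T$. The first component $\xi$ says that the edge ends at $(b,\xi)$, and the second is its phase.

Independent uniform $z_i\in[N]$ and $\xi_b\in\mathbb Z_k$ select the hidden copy. This consists of the nodes $(i,z_i)$ and $(b,\xi_b)$, and the edges leaving the former.

**From networks to covariates.** Nodes over inputs are *roots*, and nodes over outputs are *leaves*. For a root $x$ and a leaf $y$, define
$$B_{yx}=d^{-r/2}\sum_{\text{paths from }x\text{ to }y}\ \prod_{\text{edges of the path}}\text{phase}.$$
Identify $\mathbb C$ with $\mathbb R^2$, and let $n$ be twice the number of roots. Let $M$ be the real matrix of the map $v\mapsto(Bv,\sqrt\nu\,v)$.

Let $\pi\in\mathbb T^s$ be uniform conditioned on $|\sum_j\pi_j-\sqrt\eta|\le\zeta$. Write $\hat\pi(p)=\mathbb E\prod_j\pi_j^{p_j}$ for $p\in\mathbb Z^s$.

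**Definition 5.1.** Under both distributions below, the *samples* are $X^{(t)}=M^\top g^{(t)}$ for $t\in[m]$.

Under $\mathbb Q$, the edge variables are independent and uniform, and the $g^{(t)}$ are independent standard Gaussian vectors.

Under $\mathbb P$, draw a hidden copy. For each gate $b$, independently draw a uniform $c_b\in\mathbb T$ and, if $b$ is not an input, a copy $\pi_b$ of $\pi$. The hidden edge over the wire from $b'$ into slot $j$ of $b$ gets phase
$$\pi_{b,j}\,c_b\,\overline{c_{b'}} .$$
In the shallow model this edge is directed to $(b,\xi_b)$. All other edge variables are independent and uniform. Let $e_b$ be the basis vector of the hidden node over $b$, and put
$$w=\sum_{\text{inputs }i}c_ie_i,\qquad\tilde u=\Big((\eta/d)^{r/2}\sum_{\text{outputs }b}c_be_b,\ \sqrt\nu\,w\Big),\qquad u=\tilde u/\|\tilde u\| .$$
Finally, draw the $g^{(t)}$ independently from $N(0,I-(1-\zeta^2)uu^\top)$.

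Let $\mathcal V_D$ be the span of the products $\phi H$, where $\phi$ is any square-integrable function of at most $D$ edge variables and $H$ is a polynomial of degree at most $D$ in $(g^{(t)})_t$. Define
$$\mathrm{Adv}_D=\sup_{f\in\mathcal V_D}\frac{|\mathbb E_{\mathbb P}f|}{(\mathbb E_{\mathbb Q}|f|^2)^{1/2}} .$$
The space $\mathcal V_D$ contains every polynomial of degree at most $D/r$ in the samples. It also contains tests that see the network itself, at any precision.

**Conjecture 5.2** (Low-degree conjecture for these models). *If $\mathrm{Adv}_D=1+o(1)$ for some $D\ge\log^{1+\Omega(1)}n$, then no randomized polynomial-time algorithm distinguishes the samples under $\mathbb P$ from the samples under $\mathbb Q$ with success probability $1-o(1)$.*

### 5.2 Reduction to sparse linear regression

Assume $\mathcal G$. Under $\mathbb P$, let $\Sigma$ be the covariance of a sample given the network and the hidden variables. Let $S$ be the set of the $2k$ real coordinates of the hidden roots. We have $\|w\|^2=k$, and some $i\in S$ has $w_i^2\ge1/2$. Let $\Sigma'$ be $\Sigma$ with row and column $i$ deleted.

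**Lemma 5.3.** *The following hold.*

1. $\|w\|_\Sigma^2=O(\zeta^2k)$.
2. *$\Sigma'$ has diagonal entries $O(1)$, satisfies $\lambda_1(\Sigma')\ge\nu/(2k)$ and $\lambda_2(\Sigma')\ge\nu$, and is $(O(1/\nu),2k)$-variance-rescalable.*
3. *In the shallow model, with probability $1-o(1)$, we have $\lambda_{\max}(\Sigma')=O(\nu k^{a+3\delta})$ and $\Sigma'$ is $(O(k^{a+3\delta}),2k)$-rescalable.*

*Proof.* For every $v$,
$$\|v\|_\Sigma^2=\operatorname{dist}(Mv,\mathbb Ru)^2+\zeta^2\langle u,Mv\rangle^2.\tag{2}$$

(1) Propagate $w$ through the network, omitting the factor $d^{-r/2}$. Only hidden nodes receive nonzero values. By induction on $\ell$, the hidden node over a level-$\ell$ gate $b$ receives $\eta^{\ell/2}c_b+O(\zeta)$, because $\sum_j\pi_{b,j}=\sqrt\eta+O(\zeta)$. Hence $\|Mw-\tilde u\|^2=O(\zeta^2k)$. Also $\|\tilde u\|^2=k(\eta^r+\nu)=O(k)$. Now apply (2).

(2) At most $(2sd)^r$ paths leave a root, and at most $s^r$ of them end at any one leaf. So the columns of $B$ have squared norm at most $(2s^2)^r$. Since $\Sigma\preceq M^\top M$, the diagonal of $\Sigma$ is $O(1)$.

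The matrix $\Sigma'$ is a rank-one perturbation of a principal submatrix of $M^\top M\succeq\nu I$. Therefore $\lambda_2(\Sigma')\ge\nu$. The second block of $u$ is a multiple of $w$, so (2) gives
$$\|v\|_\Sigma^2\ge\nu\operatorname{dist}(v,\mathbb Rw)^2 .$$
If $v_i=0$, the right side is at least $\nu\|v\|^2w_i^2/k\ge\nu\|v\|^2/(2k)$.

Let $\Lambda$ be diagonal, with entries $\nu$ off $S$ and $\zeta^2\nu$ on $S$. The second block of $u$ vanishes off $S$, and $I-(1-\zeta^2)uu^\top\succeq\zeta^2I$. Thus $\Sigma\succeq\Lambda$. For the positive semi-definite matrix $T=\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$ we have
$$T\preceq2\,(T_{S^cS^c}\oplus0)+2\,(0\oplus T_{SS}).\tag{3}$$
The first term has diagonal $O(1/\nu)$, and the second has rank at most $2k$. These properties pass to principal submatrices.

(3) The hidden columns of $B$ form a matrix with absolute row sums at most $s/\sqrt d$ and absolute column sums at most $2s\sqrt d$. Its squared norm is therefore at most $2s^2$.

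Given the hidden variables, the other columns $B_x$ are independent and have squared norm at most $2s^2$. They satisfy $\sum_x\mathbb E\,B_xB_x^*\preceq\gamma I$, where $\gamma=sN/(kd)\ge k^{2\delta}$. The matrix Chernoff bound [Tro12] shows that $\|\sum_xB_xB_x^*\|\le2\gamma$, except with probability $k^2d\exp(-\gamma/(6s^2))=o(1)$.

Hence $\lambda_{\max}(\Sigma)=O(\gamma)=O(\nu k^{a+3\delta})$. The first term of (3) then has norm $O(k^{a+3\delta})$. ∎

**Lemma 5.4.** *Let $C_0$ be a large absolute constant. Suppose that a polynomial-time algorithm learns a class at sparsity $2k$ from $m-C_0\log n$ samples, and that this class contains $\Sigma'$ with probability $1-o(1)$. Then the samples under $\mathbb P$ and $\mathbb Q$ can be distinguished in polynomial time with success probability $1-o(1)$.*

*Proof.* Set aside $C_0\log n$ samples. For each coordinate $j$, run the learner on the others, with covariates $X_{-j}$ and response $X_j+N(0,\nu)$. Stop it if it exceeds its time bound. Output "$\mathbb P$" if, for some $j$, the resulting predictor has mean squared error at most $\nu/2$ for $X_j$ on the reserved samples.

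Under $\mathbb Q$, the coordinate $X_j$ contains a $N(0,\nu)$ summand independent of everything else. Every linear predictor thus has residual variance at least $\nu$. By $\chi^2$ concentration and a union bound over $j$, the output is "$\mathbb Q$" with probability $1-o(1)$.

Under $\mathbb P$, take $j=i$ and $w^\star=-w_{-i}/w_i$. Then
$$X_i=\langle X_{-i},w^\star\rangle+\langle X,w\rangle/w_i .$$
The KL divergence from the learner's input to samples from $\mathsf{SLR}_{\Sigma',\sqrt\nu}(w^\star)$ is at most $m\|w\|_\Sigma^2/(2\nu w_i^2)$. This is $o(1)$ by Lemma 5.3 and (1). So with probability $1-o(1)$ the learner returns $\hat w$ with $\|\hat w-w^\star\|_{\Sigma'}^2\le\nu/10$. Its residual variance for $X_i$ is then at most $\nu/5$, and the output is "$\mathbb P$" with probability $1-o(1)$. ∎

For latent variable models, we use the samples themselves as factor loadings.

**Lemma 5.5.** *Suppose that $h\le m$ and $h/\log n\to\infty$. If a polynomial-time algorithm learns covariances with $h$ latents at sparsity $2k$ from $h/2$ samples, then the conclusion of Lemma 5.4 holds.*

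*Proof.* Let $\mathbb X\in\mathbb R^{h\times n}$ contain $h$ samples, and let $\mathbb X_j$ be its $j$th column. For each $j$, give the learner $h/2$ independent pairs
$$\big(\mathbb X_{-j}^\top H+\zeta Z,\ \ \langle\mathbb X_j,H\rangle+N(0,\nu h)\big),\qquad H\sim N(0,I_h),\quad Z\sim N(0,I_{n-1}).$$
Given $\mathbb X$, the covariance is $\zeta^2I+\mathbb X_{-j}^\top\mathbb X_{-j}$, which lies in the class. Output "$\mathbb P$" if some run returns $\hat w$ with $\|\mathbb X_{-j}\hat w-\mathbb X_j\|^2\le\nu h/4$.

Under $\mathbb Q$, the column $\mathbb X_j$ contains an independent summand with law $N(0,\nu I_h)$. The learner sees only its inner products with $h/2$ vectors $H$. Its component orthogonal to those vectors is independent of $\hat w$. Each run therefore passes with probability at most $\Pr[\chi^2_{\lceil h/2\rceil}\le h/4]=e^{-\Omega(h)}$, and a union bound applies.

Under $\mathbb P$, take $j=i$ and $w^\star$ as before. We have $\mathbb E\|\mathbb Xw\|^2=O(h\zeta^2k)$ and $\|w^\star\|^2\le2k$. The expected KL divergence to the exact regression model with $\sigma^2=\nu h$ is thus $O(h\zeta^2k/\nu)=o(1)$. With probability $1-o(1)$,
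$$\|\mathbb X_{-i}\hat w-\mathbb X_i\|\le\sqrt{\nu h/10}+\|\mathbb Xw\|/|w_i|\le\sqrt{\nu h/4}.\qquad∎$$

### 5.3 Statistical efficiency of low-degree polynomials

**Theorem 5.6.** *With probability $1-o(1)$ over the circuit, $\mathrm{Adv}_D=1+o(1)$ in each of the following cases.*

1. *The deep model, with $D=q^R$. Here $\log n\le k^\delta$ and $D\ge(\log n)^{1+1/R}$.*
2. *The shallow model, with $D=\lfloor n^c\rfloor$ for a constant $c=c(a,\delta)>0$.*

*Consequently, every real polynomial $f$ of degree at most $D/r$ in the samples satisfies $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}$.*

Both proofs start from the same expansion. Let $\chi$ range over the characters of the group of edge variables, and let $|\chi|$ be the number of edges on which $\chi$ depends. View $u$ as a complex vector indexed by leaves and roots, and write $u_x^+=u_x$ and $u_x^-=\overline{u_x}$.

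**Lemma 5.7.** *With the average taken over all choices of signs,*
$$\mathrm{Adv}_D^2\le\sum_{\tau=0}^Dm^{\tau/2}\sum_{x_1,\dots,x_\tau}\operatorname*{avg}_{\pm}\sum_{|\chi|\le D}\big|\mathbb E_{\mathbb P}[\chi\,u_{x_1}^\pm\cdots u_{x_\tau}^\pm]\big|^2.\tag{4}$$

*Proof.* Products $\chi H$, with $H$ a normalized Hermite polynomial, form an orthonormal basis of $\mathcal V_D$. Hence $\mathrm{Adv}_D^2=\sum|\mathbb E_{\mathbb P}[\chi H]|^2$.

Put $\hat H(u)=\mathbb E[H\mid u]$ and $\beta=1-\zeta^2$. Then $\hat H=0$ in odd degree, and the spiked Wishart calculation of [BKW20] gives
$$\sum_{\deg H=2j}\hat H(u)\hat H(u')=\phi_j\,\beta^{2j}\langle u,u'\rangle^{2j},\qquad\text{where }\sum_j\phi_jx^j=(1-x)^{-m/2}.$$
In particular $\phi_j\le m^j$. Write each squared expectation as an expectation over two independent draws from $\mathbb P$. Expanding the real inner product $\langle u,u'\rangle=\frac12\sum_x(u_x\overline{u'_x}+\overline{u_x}u'_x)$ gives the even terms of (4), with $\phi_j\beta^{2j}$ in place of $m^j$. All terms are nonnegative, so the bound follows. ∎

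The term with $\tau=0$ and $\chi=1$ equals $1$. We show that the others sum to $o(1)$.

**Diagrams.** Each of the other nonzero terms projects to a *diagram* $\Gamma$ in the circuit. This consists of a set $F$ of at most $D$ wires, which lie under the edges of $\chi$, and a sequence of $\tau$ *marks*, which are the gates under $x_1,\dots,x_\tau$.

The *size* of $\Gamma$ is $e=|F|+\tau$. Its *vertices* are the gates it touches. Let $j_b$ be the number of wires of $F$ entering $b$. The *pattern* of $\Gamma$ is obtained by forgetting the names of the gates, while keeping levels, slots and the order of the marks. A pattern of size $e\le2D$ has at most $2e$ vertices, so there are at most $(CD^2)^e$ of them.

**Marks.** On the hidden node over $b$, the entry of $u$ is a fixed multiple of $c_b$. Its squared modulus is at most $1/(kd^r)$ for an output, and at most $\nu/(k\eta^r)=d^{-r/2}/k$ for an input. Including its factor $\sqrt m$ in (4), a mark at level $\ell\in\{0,r\}$ therefore has weight at most
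$$k^{-\delta}d^{-\ell/2}.\tag{5}$$

**Charges.** Give each wire an integer exponent $p$, and let $p_b\in\mathbb Z^s$ collect the exponents entering $b$. The *charge* of $b$ is the sum of its incoming exponents, minus the sum of its outgoing exponents, plus the sum of the signs of its marks. Averaging over the $c_b$ gives
$$\mathbb E\Big[\prod_{\text{wires}}(\text{hidden phase})^{p}\prod_{\text{marks}}c^{\pm}\Big]=\mathbf 1[\text{all charges vanish}]\prod_b\hat\pi(p_b).\tag{6}$$

#### The deep model

*Proof of Theorem 5.6(1).* Lemma A.2 gives $\log n=O(P/q)=O(D^{1-1/R}\log^2k)$. Since $k^{\Omega(1)}\le D\le k^{\delta/(4s)}$, the stated bounds on $\log n$ and $D$ follow.

**Step 1: summing over lifts.** Given $z$, a term of (4) vanishes unless all its edges and nodes lie in the hidden copy. For a diagram $\Gamma$, put $A(\Gamma)=\bigcup_bA_b$, where $b$ ranges over its vertices. The diagram has $2^{|A(\Gamma)|}$ consistent lifts to the network, and each lies in the hidden copy with probability $2^{-|A(\Gamma)|}$. Squaring and summing over lifts gives the factor $2^{-|A(\Gamma)|}$.

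The exponents on $F$ are nonzero. By (6), only diagrams in which every vertex meets at least two wires or marks can contribute. Call these *admissible*. Sum over the exponents, dropping the remaining charge conditions, and apply Lemma A.1. This yields
$$\mathrm{Adv}_D^2-1\le\sum_{\Gamma\text{ admissible}}2^{-|A(\Gamma)|}W(\Gamma),\qquad W(\Gamma)=\prod_{\text{marks}}k^{-\delta}d^{-\ell/2}\prod_b\psi_{j_b}.$$
Here $\psi_0=1$, $\psi_1=C\eta$, $\psi_j=C$ for $2\le j\le s/2$, and $\psi_j=C\zeta^{-2}$ for $j>s/2$.

**Step 2: covering the sources.** A *source* is a vertex with $j_b=0$. An admissible diagram has between $1$ and $D$ sources. Choose a maximal family of sources whose sets $Q_b$ are pairwise disjoint, and let $I$ be the union of these sets. By maximality, every source descends from $I$. Moreover $|I|\le RD$, and Lemma A.2 gives $|A(\Gamma)|\ge\mu|I|/(4R)$. Therefore
$$\mathrm{Adv}_D^2-1\le\sum_{1\le|I|\le RD}2^{-\mu|I|/(4R)}Z(I),\tag{7}$$
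where $Z(I)$ is the sum of $W(\Gamma)$ over admissible diagrams all of whose sources descend from $I$.

**Step 3: counting copies of a pattern.** Fix $I$ and an admissible pattern. Reveal the circuit level by level, discarding it as soon as $\mathcal G$ fails. At most $|I|(2sd)^{\ell}$ gates of level $\ell$ then descend from $I$. Distinct gates choose their parents independently. So the expected number of copies of the pattern, on the event $\mathcal G$, is at most a product over its vertices:

- A source at level $\ell$ contributes $|I|(2sd)^\ell$.
- A vertex at level $\ell$ with $j\ge1$ incoming wires contributes $kd^\ell(kd^{\ell-1})^{-j}$.

Multiply this product by $W$ and redistribute the factors as follows. For each wire leaving level $\ell$, assign $d^{-\ell/2}$ to its tail and $d^{\ell/2}$ to its head. Assign the factor $d^{-\ell/2}$ of each mark to its vertex. Let $o$ be the number of outgoing wires and marks at a vertex of level $\ell$. Its total factor is bounded in three cases.

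- If $j=0$, then $o\ge2$. The factor is $|I|(2sd)^\ell d^{-o\ell/2}\le CD$.
- If $j=1$, then $o\ge1$. The factor is at most $d\cdot C\eta\cdot d^{(\ell-1)/2}d^{-\ell/2}=Ck^{-\delta}$.
- If $j\ge2$, the factor is at most $d\,(kd^{\ell-1})^{1-j}d^{j(\ell-1)/2}\psi_j\le dk^{1-j}\psi_j\le Ck^{-1/2}$. The last step uses $d\le\sqrt k$. For $j>s/2$ it also uses $s/2\ge2a+7$.

Each mark retains a factor $k^{-\delta}$, and there are at least $|F|/s$ vertices with $j\ge1$. So a pattern of size $e$ contributes at most $(CDk^{-\delta/s})^e$. Summing over patterns gives, uniformly in $I$,
$$\mathbb E[Z(I)\mathbf 1_{\mathcal G}]\le\sum_{e\ge1}(CD^3k^{-\delta/s})^e=o(1).$$
Finally, $\sum_{t\ge1}k^t2^{-\mu t/(4R)}=o(1)$ because $\mu\ge\log^2k$. The result follows from (7) and Markov's inequality. ∎

#### The shallow model

*Proof of Theorem 5.6(2).* Fix $\delta_1>0$ small enough that
$$\delta_1\le\frac{\delta(1-\theta)}8\qquad\text{and}\qquad\frac{\theta}{1-\theta-2\delta_1}\le a+\delta .$$
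This is possible because $\theta/(1-\theta)=a$. Take any $D\le k^{\delta_1/3}$. Since $n=2kN$ is polynomial in $k$, this allows $D=\lfloor n^c\rfloor$.

**Step 1: counting diagrams.** Consider a pattern of size $e\le2D$ with $v$ inputs. Its expected number of copies in the circuit is at most $k^v\prod_bdk^{1-j_b}$, where $b$ ranges over its outputs. By Markov's inequality and a union bound, with probability $1-o(1)$ every such pattern has at most
$$k^{\delta_1e}\,k^v\prod_bdk^{1-j_b}\tag{8}$$
copies. Fix a circuit with this property.

Call an output with $j_b\ge2$ a *merge*. For a merge put $y_b=(j_b-1-\theta)/(1-\theta)$, and note that $y_b\ge j_b/2\ge1$. If a pattern occurs, so does the subpattern formed by its merges and their incoming wires. The bound (8) for that subpattern must be at least $1$. Taking logarithms to base $k$ gives
$$(1-\theta-2\delta_1)\sum_{\text{merges}}y_b\le v.\tag{9}$$

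**Step 2: the weight of a diagram.** A term of (4) vanishes unless, for each input it touches, all its edges and marks use the same root, and that root is hidden. Squaring and summing over the choice of this root gives $1/N$ per input.

Now fix an output $b$ with $j$ wires and $t$ marks. Sum the squared expectation over $\xi_b$, over the $\mathbb Z_k$-frequencies of the wires and the leaves used by the marks.

- If $t=0$, the frequencies must sum to zero, which leaves $k^{j-1}$ choices, each of weight $1$.
- If $t\ge1$, all marks must use the same leaf, and the sum is $k\cdot k^j\cdot k^{-2}=k^{j-1}$.

Next, sum over the phase exponents using (6), keeping only the charge conditions at outputs. Call the resulting factor $\psi_b$. The case $(j,t)=(0,1)$ has nonzero charge. The case $(j,t)=(1,0)$ forces the character of the edge to be trivial. So neither occurs. If $(j,t)=(1,1)$, the exponent is nonzero, and Lemma A.1 gives $\psi_b\le C\eta$. Otherwise $\psi_b\le C$ for $j\le s/2$, and $\psi_b\le C\zeta^{-2}$ for $j>s/2$.

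Write $t_b$ for the number of marks at $b$. By (5) and (8), the total contribution of a pattern is at most
$$k^{\delta_1e}\,(k/N)^v\,k^{-\delta\tau}\prod_b\psi_b\,d^{1-t_b/2}.\tag{10}$$

**Step 3: summing.** An output that is not a merge either has $t_b\ge2$ or has $(j_b,t_b)=(1,1)$. In both cases its factor in (10) is at most $C$, since $\eta\sqrt d\le1$.

A merge has factor at most $d\psi_b\le Ck^{\theta y_b}$. For $j_b\le s/2$ this holds because $y_b\ge1$. For $j_b>s/2$ it holds because $y_b\ge s/4$ and $\theta(s/4-1)\ge2a+6$. By (9), the merges together contribute at most $C^ek^{(a+\delta)v}$.

Since $k/N\le k^{-a-2\delta}$, the quantity (10) is at most $C^ek^{\delta_1e-\delta(v+\tau)}$. Every output that is not a merge has a mark and at most one wire. Together with (9), this gives
$$e\le2\tau+2\sum_{\text{merges}}y_b\le\frac{4(v+\tau)}{1-\theta}.$$
So (10) is at most $(Ck^{-\delta_1})^e$, and $\mathrm{Adv}_D^2-1\le\sum_{e\ge1}(CD^2k^{-\delta_1})^e=o(1)$. ∎

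The last assertion of Theorem 5.6 holds because $\mathrm{Adv}_D^2-1$ is the supremum of $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2/\operatorname{Var}_{\mathbb Q}f$ over nonconstant $f\in\mathcal V_D$.

### 5.4 Putting everything together

**Proof of Theorem 1.4.** A learner may discard samples, so we may assume $\epsilon<\min(a,1)$. Use the deep model with $a'=a-\epsilon/2$ in place of $a$, and choose $\delta$ with $(r+3)\delta<\epsilon/2$. Fix a circuit that satisfies $\mathcal G$ and Theorem 5.6. The regression problems have sparsity at most $k'=2k$.

We have $1/\nu\le k^{a'+r\delta}=o(k^a)$. By Lemma 5.3, for large $k$ the matrix $\Sigma'$ is $(k'^a,k')$-variance-rescalable and satisfies $\max_j\Sigma'_{jj}\le k'^{1+a}\lambda_1(\Sigma')$. Also $m=\Omega(k^{2+a'-2\delta})$ and $\log n\le k^\delta$, so
$$m\ge k'^{\,2+a-\epsilon}\log n+C_0\log n .$$
By Lemma 5.4, a learner as in part 1 or part 2 would distinguish $\mathbb P$ from $\mathbb Q$. This contradicts Conjecture 5.2.

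For part 3, the number $h=\lfloor k'^a\rfloor$ is at most $m$, and $h/\log n\to\infty$. Apply Lemma 5.5. ∎

**Proof of Theorem 1.5.** Again assume $\epsilon<\min(a,1)$. Use the shallow model with $a'=a-\epsilon/2$ and $3\delta<\epsilon/2$, and let $k'=2k$. By Lemma 5.3, with probability $1-o(1)$ the matrix $\Sigma'$ is $(k'^a,k')$-rescalable and has $\lambda_{\max}/\lambda_2\le k'^a$.

We have $m=\Omega(k^{2+a'/(1+a')-2\delta})$, $a'/(1+a')\ge a/(1+a)-\epsilon/2$ and $\log n=O(\log k)$. Therefore
$$m\ge k'^{\,2+a/(1+a)-\epsilon}\log n+C_0\log n .$$
Lemma 5.4 and Theorem 5.6 now contradict Conjecture 5.2. ∎

## Appendix A: Technical lemmas

**Lemma A.1.** *For $J\subseteq[s]$, let $\Psi(J)=\sum_{p\in\mathbb Z^J}|\hat\pi(p)|^2$. Then $\Psi(J)\le1+C\eta$ if $|J|=1$, $\Psi(J)\le C$ if $|J|\le s/2$, and $\Psi(J)\le C\zeta^{-2}$ for every $J$. The term $p=0$ equals $1$.*

*Proof.* By Parseval's identity, $\Psi(J)$ is the squared $L^2$ norm of the density $\rho_J$ of $\pi_J$ relative to the uniform measure. In particular $\Psi(J)\le\|\rho_J\|_\infty$.

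Let $f_j$ be the planar density of a sum of $j$ independent uniform points of $\mathbb T$. Its Fourier transform is $J_0(|\omega|)^j$, and the Bessel function satisfies $|J_0(t)|\le\min(1,t^{-1/2})$. So for $j\ge7$ the density $f_j$ is bounded and Lipschitz. It is also rotation invariant. Our choice of $s$ gives $s/2\ge7$, and $f_s(0)=\int f_{s/2}^2>0$.

Let $V$ be the area of a disc of radius $\zeta$, and note that $\zeta\le\sqrt\eta=o(1)$. The event defining $\pi$ has probability $V(f_s(0)+O(\sqrt\eta))\ge V/C$. This gives the third bound.

Given any $j\le s/2$ coordinates, the event has probability at most $V\|f_{s-j}\|_\infty$. This gives the second bound.

Given one coordinate $\pi_1$, the event has probability $V(f_{s-1}(-\pi_1)+O(\sqrt\eta))$. The main term does not depend on $\pi_1$. Hence $\rho_{\{1\}}=1+O(\sqrt\eta)$, and $\Psi(\{1\})=1+\|\rho_{\{1\}}-1\|_2^2\le1+C\eta$. ∎

**Lemma A.2.** *For large $k$, there are sets $A_1,\dots,A_k\subseteq[P]$ with $P/(2q)\le|A_i|\le2P/q$ that have the following property. If $1\le j\le D$ and $Q_1,\dots,Q_j\subseteq[k]$ are pairwise disjoint nonempty sets of size at most $R$, then*
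$$\Big|\bigcup_{t\le j}\ \bigcap_{i\in Q_t}A_i\Big|\ge j\mu/4 .$$

*Proof.* Put each element of $[P]$ in each $A_i$ independently with probability $1/q$. Since $P/q\ge\mu$, the size bounds hold with probability $1-o(1)$.

A given element lies in each intersection with probability at least $q^{-R}=1/D$, independently over $t$. It therefore lies in the union with probability at least $1-(1-1/D)^j\ge j/(2D)$. The expected size of the union is at least $j\mu/2$. By the Chernoff bound, the size is below $j\mu/4$ with probability at most $e^{-j\mu/16}$.

There are at most $(k+1)^{Rj}$ families of $j$ sets, and $\mu\ge\log^2k$. A union bound completes the proof. ∎
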